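\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Exact Minimax Risk for Ridge Combinations Including Deep Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $d$ Gaussian variables is estimated from $n$ noisy values. It is a neural net of unrestricted width with $\ell_1$ bounds on the weights of each layer, and $V$ is the product of these bounds. The minimax mean square error is determined up to a factor $1+o(1)$. For ReLU nets with one hidden layer, and for tanh nets with two or more hidden layers and large inner bounds, it is $V\sqrt{\log(d^2/n)/n}$ when $n\le d$, then $V\log d/\sqrt{n\log n}$ when $d\le n\le d^2$, and then $V\sqrt{\log d/(2n)}$. The first expression is the minimax risk of linear regression on an $\ell_1$ ball. Thus nonlinearity, width and depth cost nothing until $n$ reaches $d$. The last expression persists for deep nets at every polynomial sample size, whereas the risk for one hidden layer drops below it at $n=d^4$. Formulas for sinusoidal and other activations are also given, along with a partial result for deep ReLU nets. The lower bounds come from superpositions of gated linear functions. The upper bounds come from an $\ell_1$ penalty that charges each input according to the rank of its correlation with the response.
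\end{abstract}

\section{Introduction}

Neural nets with bounded weights can be estimated accurately from a sample much smaller than the number of their parameters, or even of their inputs. The known risk bounds resemble those for linear regression on an $\ell_1$ ball, although the nets form a far larger class. We ask how much more data the larger class really requires. Bounds with unspecified constants cannot answer this, so we compute the minimax risk itself.

Let $\phi$ be a Lipschitz activation function that is not affine. Put $\F_0=\{\theta\cdot x:\|\theta\|_1\le v_0\}$, for $x$ in $\R^d$. For $\ell\ge1$, let $\F_\ell$ be the closure of the set of finite sums
\begin{equation}\label{eq:net}
\textstyle\sum_i c_i\,\phi(g_i(x)-t_i),\qquad \sum_i|c_i|\le v_\ell,\quad g_i\in\F_{\ell-1},\quad t_i\in\R .
\end{equation}
Closures and the norm $\|\cdot\|$ are those of $L_2(P)$, where $P=N(0,I_d)$. The class $\F=\F_L$ consists of nets with $L$ hidden layers, and $V=v_0v_1\cdots v_L$. When $L=1$ it is the class of ridge combinations of Klusowski and Barron \cite{KB}. The data are $n$ independent copies of $(X,f(X)+\varepsilon)$, with $X\sim P$ and $\varepsilon\sim N(0,1)$ independent. The minimax risk is
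\[
R_{n,d}(\F)=\inf_{\hat f}\sup_{f\in\F}\E\|\hat f-f\|^2 .
\]

Upper bounds for these classes go back to \cite{Barron}. At fixed depth, Rademacher and Gaussian complexities give bounds of order $V\sqrt{\log d/n}$; see \cite{BM,NTS,Bach,GRS,BK} and the recent account \cite{NN}. Lower bounds with the power $1/2$ were obtained in \cite{KB} from constant weight codes. For sinusoidal nets on the cube they are of order $v_1\sqrt{v_0\log(1+d/v_0)/n}$. That paper compares its rates with those of linear regression and stresses how much richer the ridge class is. For fixed $d$, the exponent of the risk of one hidden ReLU layer is now known \cite{PN,SX,YZ}.

Exact asymptotic minimax risks are known for ellipsoids \cite{Pinsker}, for $\ell_p$ balls \cite{DJ}, and for kernel classes in growing dimension \cite{LDZL}. Those classes are described by the sizes of coefficients in a fixed orthogonal basis. The classes \eqref{eq:net} have no such description, and we know of no published exact result for them in high dimension.

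Throughout, $\phi$ and $L$ are fixed, $n$ and $d$ tend to infinity, and
\begin{equation}\label{eq:regime}
\frac{\log n}{2\log d}\to\gamma\in[0,\infty),\qquad \log d=n^{o(1)},\qquad |\log v_\ell|=o(\log n),\qquad v_0,\dots,v_{L-1}\to\infty .
\end{equation}
The inner bounds may grow arbitrarily slowly. For the ReLU $\phi(z)=z_+$ the class depends only on $V$, so the last condition is no restriction. Put
\[
T=\sqrt{2\log d},\qquad \lambda=T/\sqrt n .
\]
We find the number $\kappa$ for which $R_{n,d}(\F)\sim\kappa\lambda V$. The benchmark is the class of linear functions with $\|\theta\|_1\le V$, which in white noise has $\kappa=\sqrt{1-\gamma}$ for $\gamma<1$ \cite{DJ}. For one hidden ReLU layer, and for two or more hidden layers of tanh or softplus units, we prove
\begin{equation}\label{eq:headline}
R_{n,d}(\F)\sim
\begin{cases}
V\sqrt{\log(d^2/n)/n}, & 0\le\gamma\le1/2,\\[2pt]
V\log d/\sqrt{n\log n}, & 1/2\le\gamma\le1,\\[2pt]
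V\sqrt{\log d/(2n)}, & 1\le\gamma<2 .
\end{cases}
\end{equation}
For the deep nets the last line holds for all $\gamma\ge1$. For one hidden layer, $\kappa$ descends a staircase from $\gamma=2$ on. The staircase recalls the one for kernel methods \cite{GMMM}, but here polynomials of degree $k$ become relevant at $n=d^{2k}$.

\section{Results for single-hidden layer nets}

Let $\Pi_{\ge k}$ be the projection onto Hermite polynomials of degree at least $k$. With $\xi\sim N(0,1)$, define
\[
\kappa_k(\phi)=\sup_{a>0,\;t\in\R}\|\Pi_{\ge k}\,\phi'(a\xi-t)\| .
\]

\begin{theorem}\label{thm:shallow}
Let $L=1$ and assume \eqref{eq:regime}. Then $R_{n,d}(\F)\sim\kappa\lambda V$ in each of the following cases.
\begin{enumerate}
\item[(a)] If $\gamma\le1/2$ and $\phi$ is nondecreasing with Lipschitz constant exactly $1$, then $\kappa=\sqrt{1-\gamma}$.
\item[(b)] If $1/2\le\gamma\le1$ and $\phi$ is the ReLU, the softplus $\log(1+e^z)$, or the clip $\sgn(z)\min\{1,|z|\}$, then $\kappa=1/(2\sqrt\gamma)$.
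\item[(c)] If $k\ge1$ is an integer and $k<\gamma<k+1$, or if $\gamma=k=1$, then $\kappa=\kappa_k(\phi)$ for every $\phi$.
\item[(d)] If $\phi(z)=\sqrt2\sin(\pi z)$, then $\kappa=\pi$ for $\gamma\ge1$, and for $\gamma\le1$,
\[
\kappa=\sqrt2\,\pi\max\Big\{\sqrt{1-\gamma},\ \big(1+\sqrt{\gamma(2-\gamma)}\big)^{-1/2}\Big\}.
\]
\end{enumerate}
At an integer $\gamma=k\ge2$, all limit points of $R_{n,d}(\F)/(\lambda V)$ lie in $[\kappa_k(\phi),\kappa_{k-1}(\phi)]$.
\end{theorem}

For the ReLU, $\phi'(a\xi-t)$ is the indicator of a half-line, so $\kappa_1=1/2$. With $\Phi$ the normal distribution function, $\kappa_2^2$ is the maximum of $\Phi(1-\Phi)-(\Phi')^2$, which is $1/4-1/(2\pi)$.

The proof rests on three lemmas, which hold at every depth. We first fix notation. Constants $C$ depend only on $\phi$, $L$ and $\gamma$. Note that $V/\lambda=n^{1/2+o(1)}=d^{\gamma+o(1)}$. Write $E_Af$ for the conditional expectation given the coordinates in $A$. Write $f_S=\sum_{B\subset S}(-1)^{|S\setminus B|}E_Bf$ for the part of the Hermite expansion that involves exactly the coordinates in $S$.

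The class $\F$ is convex, symmetric, and invariant under permutations of the coordinates. Freezing some inputs changes only the first-layer shifts, so $E_A\F\subset\F$. The \emph{gate} of a path through a finite net is the product of the values of $\phi'$ at its hidden units. By the chain rule, $\partial_jf$ is a linear combination of gates. The absolute values of its coefficients sum to the total weight $\nu_j$ of the paths from input $j$, and $\sum_j\nu_j\le V$. In particular $|f(x)-f(x')|\le CV\|x-x'\|_\infty$, and Gaussian concentration gives $\|f-\E f\|_{L_4}\le CV$.

We use three standard facts.
\begin{enumerate}
\item[(G1)] Of two Gaussian processes with the same mean function, the one whose increments have smaller variances has the smaller expected supremum \cite{Vitale}.
\item[(G2)] Given $M$ Gaussian processes with variances at most $b^2$, the expectation of the largest of their suprema exceeds the largest expected supremum by at most $b\sqrt{2\log M}$.
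\item[(G3)] The $1$-Lipschitz functions $\psi$ on $\R$ with $\psi(0)=0$ have $\epsilon b$-nets of log-cardinality $O(1/\epsilon)$ in the norm $\sup_z|\psi(z)|/(1+z^2/b^2)$. (Use a grid of spacing proportional to $\epsilon b(1+z^2/b^2)$.)
\end{enumerate}

In the white noise model one observes $\Y(h)=\langle f,h\rangle+n^{-1/2}Z(h)$ for $h\in L_2(P)$, where $Z$ is the isonormal process. Let $W(n)$ be the minimax risk over $\F$ in this model. By the first lemma, proved in Section~\ref{sec:sites}, it suffices to prove each of our theorems for $W(n)$.

\begin{lemma}\label{lem:transfer}
There are $n_-\sim n$ and $n_+\sim n$ such that
\[
(1-o(1))W(n_+)-o(\lambda V)\le R_{n,d}(\F)\le(1+o(1))W(n_-)+o(\lambda V).
\]
\end{lemma}

The second lemma gives the lower bounds. Put $K=\lceil (V/v_L)^4\log d\rceil$, and let $\bar w$ be the average of $K$ coordinates $w_1,\dots,w_K$. Call a fixed bounded function $G$ of $s$ other coordinates $u$ \emph{available} if $\F$ contains a function of $(u,w)$ within $o(V/K)$ in norm of $(1-o(1))VG(u)\bar w$. The available functions form a convex symmetric set.

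\begin{lemma}\label{lem:lower}
Suppose $\gamma$ is not a positive integer, and let $k=\lfloor\gamma\rfloor$. Let $G$ be an $L_2$ limit of available functions on $\R^s$, with $G^\circ=\sum_{|S|\ge k}G_S\ne0$. Then
\[
\liminf\frac{W(n)}{\lambda V}\ge\frac{\|G^\circ\|^2}{\rho},\qquad
\rho=\max\Big\{\|G^\circ\|,\ \max_{|S|=k}\frac{\|G_S\|}{\sqrt{k+1-\gamma}}\Big\}.
\]
\end{lemma}

The proof requires one inequality for each subset of variables, as in resolvability for multiple-access channels \cite{Steinberg}.

\begin{proof}
By continuity we may assume that $G$ is available. Fix a small $\delta>0$. Let $F$ be $1-\delta$ times the corresponding member of $\F$. It is a function of $N=s+K=d^{o(1)}$ variables. Put $F^\circ=\sum_{|S|>k}F_S$.

Let $B$ consist of a set $B_1$ of $u$-variables and of $b\ge1$ of the $w$-variables. Then $\|E_B(G^\circ\bar w)\|^2=b\|E_{B_1}G^\circ\|^2/K^2$. This is zero if $|B_1|<k$. Otherwise it is at most $\rho^2(|B|-\gamma)/K^2$, because $|B|-\gamma\ge b$ when $|B_1|>k$, and $|B|-\gamma\ge b(k+1-\gamma)$ when $|B_1|=k$. Set $m=\lceil\rho V/(K\lambda)\rceil=n^{1/2+o(1)}$ and $g=F^\circ/m$. For large $n$,
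\begin{equation}\label{eq:hidden}
\tfrac n2\|E_Bg\|^2\le(1-\delta)(|B|-\gamma)\log d\quad\text{for all }|B|>k,\qquad
m\|g\|^2\sim(1-\delta)^2\lambda V\|G^\circ\|^2/\rho .
\end{equation}

\emph{The prior.} Form $N$ disjoint blocks of $D=\lfloor d/N\rfloor$ coordinates. A selection $\iota$ of one coordinate from each block gives a copy $F^\iota$ of $F$. Draw $\iota_1,\dots,\iota_m$ independently and uniformly. For a selection $\omega$ from the blocks in $S$, let $M_\omega$ count the $\iota_i$ that extend it. Take
\[
f=\frac1m\sum_{i=1}^mF^{\iota_i}-\sum_{1\le|S|\le k}\sum_\omega\Big(\frac{M_\omega}m-D^{-|S|}\Big)F_S^\omega
=f_0+\sum_{i=1}^mg^{\iota_i},
\]
where $f_0$ is not random.

If $k=0$, then $f\in\F$. If $k\ge1$, then $mD^{-k}\ge d^{\gamma-k-o(1)}$. By Chernoff's bound there is $c>0$ such that, outside an event of probability $\exp(-d^c)$, every $M_\omega$ with $|S|\le k$ is within a factor $1\pm d^{-c}$ of its mean. Since $F_S\in2^{|S|}\F$, the subtracted sum then lies in $o(1)\F$, and so $f\in\F$. We always have $\|f-f_0\|\le CV$, and estimators may be projected onto this ball. The exceptional event therefore affects the risk by $o(\lambda V)$. It remains to show that the Bayes risk is at least $(1-o(1))m\|g\|^2$.

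\emph{Reduction to one copy.} The functions $g_S^\omega$ are orthogonal. The Bayes risk is thus
\[
\textstyle\sum_{|S|>k}\|g_S\|^2\sum_\omega\E\operatorname{Var}(M_\omega\mid\Y).
\]
A nonnegative integer variable with mean $\mu$ has variance at least $\mu(1-\mu)/(1+\mu)$, which is concave in $\mu$. By exchangeability, the posterior mean of $M_\omega$ is $m$ times the posterior probability that $\iota_1$ extends $\omega$. By Jensen's inequality, the bound can only decrease if this probability is also conditioned on $\iota_2,\dots,\iota_m$. Hence
\[
\textstyle\sum_\omega\E\operatorname{Var}(M_\omega\mid\Y)\ge m\,\E\dfrac{1-mp_S}{1+mp_S}.
\]
Here $p_S$ is the posterior probability of the true restriction of $\iota=\iota_1$ to $S$, when $g^\iota$ alone is observed in white noise. We show that $m\max_{|S|>k}p_S\to0$ in probability.

\emph{One copy.} Let $\Lambda(\iota')$ be the likelihood ratio of $g^{\iota'}$ to zero. Then $p_S\le U/\bar\Lambda$, where $\bar\Lambda=D^{-N}\sum_{\iota'}\Lambda(\iota')$, and $U$ is the part of this sum in which $\iota'$ agrees with $\iota$ in more than $k$ places. Since $\E[1/\bar\Lambda]=1$, it suffices that $mU\to0$ in probability.

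Condition on $\iota$ and on the values of $Z$ at functions of the coordinates in $\iota$. If $\iota'$ agrees with $\iota$ exactly on $B$, then $g^{\iota'}-(E_Bg)^\iota$ is orthogonal to all these functions. The conditional mean of $\Lambda(\iota')$ is therefore
\[
\Lambda_B=\exp\big\{\sqrt n\,Z((E_Bg)^\iota)+\tfrac n2\|E_Bg\|^2\big\},\qquad
\E\Lambda_B^\delta=\exp\big\{\delta(1+\delta)\tfrac n2\|E_Bg\|^2\big\}.
\]
There are at most $D^{N-|B|}$ such $\iota'$. The function $z^\delta$ is concave and subadditive, so \eqref{eq:hidden} gives
\[
\E(mU)^\delta\le\sum_{|B|>k}(mD^{-|B|})^\delta\,\E\Lambda_B^\delta\le\sum_{b>k}N^b\,d^{-\delta^3(b-\gamma)+o(1)b}\to0 .
\]
Finally let $\delta\to0$.
\end{proof}

The third lemma gives the upper bounds. Fix $k\ge1$, and let $Q$ project onto Hermite degrees $k+1,\dots,n$. Put $s_j(f)=\|\Pi_{\ge k}\partial_jf\|$. In terms of the normalized Hermite coefficients, $s_j(f)^2=\sum_{|\alpha|>k}\alpha_jf_\alpha^2$. Consequently
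\begin{equation}\label{eq:poincare}
\|(I-E_A)Qf\|^2\le\textstyle\sum_{j\notin A}s_j(f)^2 .
\end{equation}
Let $\K$ be a closed convex set of pairs $(f,y)\in L_2(P)\times\R_+^d$, invariant under permutations of the coordinates. Call it \emph{$\eta$-regular} if the following hold.
\begin{enumerate}
\item[(i)] Each pair satisfies $s_j(f)\le y_j$ and $\sum_j(y_j+|\E\partial_jf|)\le CV$.
\item[(ii)] For each pair and each $A$, there is $y'\le y1_A$ with $(E_Af,y')\in\K$.
\item[(iii)] If $\tau\in[0,2]^d$ and $\sum_jd^{-\tau_j^2}\le1$, then $\E\sup_\K\{Z(Qf)-T\sum_j\tau_jy_j\}\le\eta VT$.
\end{enumerate}

\begin{lemma}\label{lem:upper}
Let $\K$ be $\eta$-regular. There is an estimator whose white noise risk, uniformly over $(f,y)\in\K$, is at most $(\eta+o(1))\lambda V$ plus
\begin{align}
&\lambda\textstyle\sum_jy_j &&\text{if } k<\gamma\text{ or }k=\gamma=1,\label{eq:upperA}\\
&\textstyle\sum_j\Big[z_j^2+\min\Big\{s_j(f)^2,\ y_j\sqrt{\lambda^2-z_j^2}\Big\}\Big] &&\text{if } k=1>\gamma,\label{eq:upperB}
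\end{align}
where $z_j=\min\{|\E\partial_jf|,\ \lambda\sqrt{1-\gamma}\}$.
\end{lemma}

The estimator has data-dependent penalty weights, as does the adaptive lasso \cite{Zou}. Here the linear part of the data sets the weights for the nonlinear part.

\begin{proof}
Estimate the part of degree above $n$ by zero, at cost $CV^2/n$. If $k<\gamma$, use the observed coefficients of degree at most $k$, at cost at most $(d+1)^k/n=o(\lambda V)$.

If $\gamma\le1$, use the observed mean and fix a small $\delta>0$. The linear coefficients are $\beta_j=\langle f,x_j\rangle=\E\partial_jf$. Soft thresholding of a $N(\mu,1)$ variable at $t$ has risk at most $\min\{\mu^2,1+t^2\}+e^{-t^2/2}$ \cite{Johnstone}. Thresholding the $\Y(x_j)$ at $\lambda\sqrt{1-\gamma+\delta}$ therefore costs at most
\[
\textstyle\sum_jz_j^2+C\sqrt\delta\,\lambda V+d^{\gamma-\delta}/n .
\]
The last term is $o(\lambda V)$, and $z_j=0$ when $\gamma=1$.

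\emph{The nonlinear part.} We observe $Qf+\zeta$ in the finite-dimensional range of $Q$. The noise $\zeta$ is independent of the $\Y(x_j)$, on which we now condition. Given weights $\tau$ as in (iii), let $\hat h$ minimize
\[
\tfrac12\|Qf+\zeta-h\|^2+\operatorname{pen}(h),\qquad
\operatorname{pen}(h)=\min\{\lambda\textstyle\sum_j\tau_jy_j':(h,y')\in\overline{Q\K}\},
\]
where $Q$ acts on the first member of each pair. The penalty is convex, and it is infinite where no such pair exists.

For a set $A$, put $h=E_AQf$, $r=Qf-h$ and $e=\hat h-h$. First-order optimality gives
\[
\|e\|^2-\langle r,e\rangle\le\operatorname{pen}(h)-\langle\zeta,h\rangle+\{\langle\zeta,\hat h\rangle-\operatorname{pen}(\hat h)\}.
\]
As $r\perp h$, the loss is $\|e-r\|^2=\|r\|^2+(\|e\|^2-\langle r,e\rangle)-\langle r,\hat h\rangle$. By \eqref{eq:poincare}, (ii) and (iii),
\begin{equation}\label{eq:oracle}
\E\|\hat h-Qf\|^2\le\sum_{j\notin A}s_j(f)^2+\lambda\sum_{j\in A}\tau_jy_j+\eta\lambda V-\E\langle r,\hat h\rangle .
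\end{equation}
Taking $\tau_j=1$ and $A=\{1,\dots,d\}$, and letting $\delta\to0$ slowly, proves \eqref{eq:upperA}.

\emph{The weights for $\gamma<1$.} Let $(1-\gamma)/\delta$ be an integer. Rank the coordinates in decreasing order of $|\Y(x_j)|$. Place $j$ in group $l$ if $l\ge1$ is the least integer such that its rank is at most $d^{\gamma+l\delta}$, and set $\tau_j^2=\gamma+(l+1)\delta$. For large $d$, we have $\sum_jd^{-\tau_j^2}\le d^{-\delta}/\delta\le1$, and every group has at least $d^{\gamma+\delta}/2$ members.

Fix $j$ and let $a=z_j/\lambda$, so that $\gamma\le1-a^2$. With probability $1-o(1)$, $|\Y(x_j)|\ge(a-\delta)\lambda$. At most $CV/(\delta\lambda)$ coordinates have $|\beta_i|>\delta\lambda$. The expected number of $i$ with $|\Y(x_i)|\ge(a-\delta)\lambda$ is thus at most
\[
CV/(\delta\lambda)+d^{1-(a-2\delta)_+^2}\le d^{1-a^2+4\delta+o(1)} .
\]
By Markov's inequality, with probability $1-o(1)$ uniformly in $j$,
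\begin{equation}\label{eq:rank}
\tau_j^2\le1-z_j^2/\lambda^2+7\delta .
\end{equation}

\emph{The cross term.} Choose $A=\{j:s_j(f)^2>\lambda\tau_jy_j\}$. Then $\|r\|^2\le C\lambda V$. Every $j\in A$ has $y_j>\lambda\sqrt\delta$, so $|A|\le d^{\gamma+o(1)}$.

Let $\hat h_0$ be the minimizer computed from $h+\zeta$ with the same weights. A proximal map is monotone, so $\langle r,\hat h\rangle\ge\langle r,\hat h_0\rangle$. The conditional mean $\bar h=\E\hat h_0$ is invariant under permutations that preserve the groups and fix each member of $A$. Also $\sum_js_j(\bar h)\le CV$. Hence $s_j(\bar h)\le CVd^{-\gamma-\delta}$ for $j\notin A$. By \eqref{eq:poincare},
\[
\|(I-E_A)\bar h\|^2\le CV^2d^{-\gamma-\delta}=o(\lambda V).
\]
Therefore $\E\langle r,\hat h\rangle\ge\langle r,(I-E_A)\bar h\rangle\ge-o(\lambda V)$.

The two sums in \eqref{eq:oracle} add up to $\sum_j\min\{s_j(f)^2,\lambda\tau_jy_j\}$. Average over the $\Y(x_j)$ using \eqref{eq:rank}, add the risk of the linear part, and let $\delta\to0$ slowly. This proves \eqref{eq:upperB}.
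\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
\emph{A regular set.} Let $\J=\{\pm v_1\phi(\theta\cdot x-t):\|\theta\|_1\le v_0,\ t\in\R\}$. Let $\K$ be the closed convex hull of the pairs $(F,s(F))$, where $F=E_AF_0$ for some $A$ and some $F_0\in\J$. Properties (i) and (ii) hold because $s_j$ is convex and $s_j(E_AF)\le s_j(F)1\{j\in A\}$.

It is enough to check (iii) on the generating pairs. Each $F$ is a ridge function $\psi(\theta\cdot x)$, where now $|\theta|=1$ and $\psi$ is $CV$-Lipschitz. Let $a_i$ be the Hermite coefficients of $\psi$, and put $\sigma^2=\sum_{i>k}ia_i^2$. Then $s_j(F)=\sigma|\theta_j|$. For two such functions, with $q=\theta\cdot\tilde\theta$,
\begin{align*}
\|QF-Q\tilde F\|^2&=\|Q\psi-Q\tilde\psi\|^2+2\textstyle\sum_{k<i\le n}a_i\tilde a_i(1-q^i)\\
&\le\|Q\psi-Q\tilde\psi\|^2+2\sigma\tilde\sigma(1-q)\ \le\ \|Q\psi-Q\tilde\psi\|^2+|\sigma\theta-\tilde\sigma\tilde\theta|^2,
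\end{align*}
since $0\le1-q^i\le i(1-q)$. By (G1) we may replace $Z(QF)$ with $Z'(Q\psi)+\sigma\sum_j\theta_j\xi_j$, where $Z'$ is isonormal in one variable and the $\xi_j$ are independent standard normals. The first term has expected supremum at most $CV$, by (G3) and Dudley's entropy bound. The second, less the penalty, contributes at most
\begin{equation}\label{eq:excess}
CV\textstyle\sum_j\E(|\xi_j|-T\tau_j)_+\le CV\sum_jd^{-\tau_j^2}\le CV .
\end{equation}
So $\K$ is $\eta$-regular with $\eta=C/T$.

\emph{Upper bounds.} Let $\CC\subset\R_+^2$ be a closed convex set that contains $(|\E G|,\sd G)$ for every gate $G$, and is closed under decreasing either coordinate. Write $f\in\F$ as a limit of convex combinations of members of $\J$. This gives $(f,y)\in\K$ and path weights $\nu$, with $\sum_j\nu_j\le V$, such that
\[
y_j\le\nu_j\sup_G\|\Pi_{\ge k}G\|,\qquad\text{and}\qquad(|\E\partial_jf|,y_j)\in\nu_j\CC\ \text{ when }k=1 .
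\]
For $\gamma\ge1$, the bound \eqref{eq:upperA} now gives the asserted upper bounds in terms of the $\kappa_k(\phi)$.

For $\gamma<1$, define for $p=(p_1,p_2)\in\R_+^2$
\[
\Gamma(p)=\min\{|p|,\ \sqrt{1-\gamma}\,|p|^2/p_1\},
\]
with $\Gamma(p)=|p|$ if $p_1=0$. Consider term $j$ of \eqref{eq:upperB}, with $\nu_j>0$. Put $p=(z_j,y_j)/\nu_j\in\CC$ and $p'=(z_j,\min\{y_j,(\lambda^2-z_j^2)^{1/2}\})$. The term is at most $\nu_j\,p\cdot p'$. We have $|p'|\le\lambda$, and also $|p'|\le\nu_j|p|\le\lambda\sqrt{1-\gamma}\,|p|/p_1$. So the term is at most $\lambda\nu_j\Gamma(p)$, and
\begin{equation}\label{eq:geometric}
\limsup W(n)/(\lambda V)\le\sup_\CC\Gamma .
\end{equation}

Suppose that the gates take values in $[c-r,c+r]$, where $0\le c\le r$. We may then take for $\CC$ the region $\CC_{c,r}$ under the curve that consists of the segment $p_2=r$, $0\le p_1\le c$, followed by the arc $(p_1-c)^2+p_2^2=r^2$, $p_1\ge c$. The function $\Gamma$ increases with $p_2$. Along the curve, $|p|$ is nondecreasing in $p_1$ and $|p|^2/p_1$ is nonincreasing. The maximum of $\Gamma$ is thus attained where $p_1=\sqrt{1-\gamma}\,|p|$:
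\begin{equation}\label{eq:disc}
\sup_{\CC_{c,r}}\Gamma=
\begin{cases}
c\sqrt{1-\gamma}+\sqrt{r^2-c^2\gamma}, & \gamma\le r^2/(r^2+c^2),\\
r/\sqrt\gamma, & r^2/(r^2+c^2)\le\gamma<1 .
\end{cases}
\end{equation}
With $c=r=1/2$ this gives the upper bounds in (a) and (b).

\emph{Lower bounds.} Convolution of $\phi$ with a narrow normal density gives a subclass of $\F$, and its gates converge in $L_2$ to those of $\phi$. We may therefore suppose that $\phi'''$ is bounded. Let $z(u)$ be a fixed affine function. For a suitable $v=v_0-O(1)$, the class contains
\begin{equation}\label{eq:gate}
\tfrac12v_1\big[\phi(z(u)+v\bar w)-\phi(z(u)-v\bar w)\big]=v_1v\,\phi'(z(u))\,\bar w+O(v_1v^3|\bar w|^3).
\end{equation}
The remainder has norm $O(Vv_0^2K^{-3/2})=o(V/K)$. Hence $\phi'(z(u))$ is available.

For $k<\gamma<k+1$ with $k\ge1$, take $G=\phi'(a(u_1+\dots+u_s)/\sqrt s-t)$ and let $s$ be large. A fraction $\prod_{l<i}(1-l/s)$ of the squared norm of its Hermite part of degree $i$ involves $i$ distinct coordinates. So $\|G^\circ\|\to\|\Pi_{\ge k}\phi'(a\xi-t)\|$ as $s\to\infty$. By symmetry, $\|G_S\|^2\le\|G\|^2/\binom sk\to0$ for $|S|=k$. Lemma~\ref{lem:lower} gives the lower bound $\kappa_k(\phi)$. At $\gamma=k$, apply this with only $\lfloor d^{1-\delta}\rfloor$ of the coordinates and let $\delta\to0$. This completes (c) and the statement about integers.

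For $\gamma<1$, the bound of Lemma~\ref{lem:lower} is $\Gamma(|\E G|,\sd G)$. Constant gates close to $1$ complete (a). For the activations in (b), the indicator of any half-line is a limit of gates. These indicators cover the arc of $\CC_{1/2,1/2}$. The combinations $\frac{1+q}21\{u>0\}-\frac{1-q}21\{u<0\}$, for $0\le q\le1$, cover the segment. This completes (b).

\emph{Sinusoids.} Apart from a factor $\sqrt2\pi$, the gates are $G=\cos(a\xi-t)$. With $q=e^{-a^2/2}$ and $p_1=|\E G|=q|\cos t|$,
\[
\operatorname{Var}G=\tfrac12(1-q^2)(1+q^2-2p_1^2)\le\tfrac12(1-p_1^2)^2,
\]
with equality at $t=0$. So we take for $\CC$ the region under the concave curve $p_2=(1-p_1^2)/\sqrt2$. Every point of this curve comes from a gate, and \eqref{eq:geometric} is attained.

On the curve, $|p|^2=(1+p_1^4)/2$ and $p_1/|p|$ is increasing. As long as $p_1\le\sqrt{1-\gamma}\,|p|$, the function $\Gamma=|p|$ increases, reaching $(1+\sqrt{\gamma(2-\gamma)})^{-1/2}$. After that it is convex in $p_1$, and it ends at $\sqrt{1-\gamma}$. This proves (d) for $\gamma<1$. Finally, $\sd G\le1/\sqrt2$, and as $a\to\infty$ the gate tends weakly to zero while $\|G\|\to1/\sqrt2$. Hence $\kappa_k=\pi$ for every $k\ge1$.
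\end{proof}

\section{Implications for deep nets with smooth activation}

With a second hidden layer, a gate can switch between its extreme values on an arbitrary set. The risk then depends on $\phi$ only through $\phi_-=\inf\phi'$ and $\phi_+=\sup\phi'$. Replacing $\phi$ by $-\phi$ does not change the class, so we may assume that $\phi_+\ge|\phi_-|$. Put $c=(\phi_++\phi_-)/2$ and $r=(\phi_+-\phi_-)/2$.

\begin{theorem}\label{thm:deep}
Let $L\ge2$ and assume \eqref{eq:regime}. Suppose that $\phi$ has bounded derivatives of every positive order and that $\phi_-\le0$. Then for every $\gamma\ge0$,
\[
R_{n,d}(\F)\sim\phi_+^{L-1}\,\lambda V\times
\begin{cases}
c\sqrt{1-\gamma}+\sqrt{r^2-c^2\gamma}, & \gamma\le r^2/(r^2+c^2),\\
r/\sqrt{\min\{\gamma,1\}}, & \gamma\ge r^2/(r^2+c^2).
\end{cases}
\]
\end{theorem}

For tanh and softplus, $c=r=1/2$, and we obtain \eqref{eq:headline}. For $\phi=\sin$ the risk is asymptotic to $\lambda V$ at every $\gamma$.

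Two more lemmas are needed. The first is the familiar contraction bound, adapted to unrestricted shifts. It is not asymptotic.

\begin{lemma}\label{lem:width}
Let $\mu$ be a probability measure on $\R^d$, with isonormal process $Z_\mu$. Suppose that $\|g-\E_\mu g\|_{L_4(\mu)}\le Bv_0\cdots v_\ell$ for all $g\in\F_\ell$ and $\ell\le L$. Then, for any Lipschitz $\phi$,
\[
\E\sup_{f\in\F}Z_\mu(f-\E_\mu f)\le CBV\sqrt{\log 2d}.
\]
\end{lemma}

\begin{proof}
For $\F_0$ this follows from (G2). Up to a constant, a unit of layer $\ell+1$ is $\psi(g)$, where $g$ is a centered member of $\F_\ell$ and $\psi$ is $C$-Lipschitz with $\psi(0)=0$. Let $\|\cdot\|_*$ be the norm of (G3) with $b=Bv_0\cdots v_\ell$. Then $\|\psi(g)-\tilde\psi(g)\|_{L_2(\mu)}\le2\|\psi-\tilde\psi\|_*$.

Let $\pi_i\psi$ be the nearest point of a $2^{-i}b$-net. Put $H_\psi=Cb\sum_{i\ge0}2^{-i}\xi_{i,\pi_i\psi}$, with independent standard normals $\xi$. Then $\E\sup H\le Cb$. For $C$ large, the increments of $H$ have standard deviation at least $2\|\psi-\tilde\psi\|_*$. For every $\delta>0$, therefore,
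\begin{equation}\label{eq:split}
\|\psi(g)-\tilde\psi(\tilde g)\|^2_{L_2(\mu)}\le(1+\delta)\|\psi(g)-\psi(\tilde g)\|^2_{L_2(\mu)}+(1+1/\delta)\,\E(H_\psi-H_{\tilde\psi})^2 .
\end{equation}
Take $\delta=1$ and use the Lipschitz bound on $\psi$. By (G1), the expected supremum over centered units is at most $C$ times that over centered members of $\F_\ell$, plus $Cb$. Allowing both signs adds $Cb$, by (G2). Taking the convex hull adds nothing. Multiply by $v_{\ell+1}$ and continue by induction.
\end{proof}

The second lemma shows that smooth deep nets are close to mixtures of nets with few inputs. It combines Maurey's sampling argument with Richardson extrapolation.

\begin{lemma}\label{lem:few}
Let $\phi$ be as in Theorem~\ref{thm:deep}, and fix $\epsilon\in(0,1)$. Let $\J$ consist of the finite nets of depth $L$ that use at most $n^\epsilon$ inputs and have bounds $(1+\epsilon)v_\ell$. For large $n$, every $f\in\F$ is within $n^{-2}$ of the convex hull of $\J$.
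\end{lemma}

\begin{proof}
Let $g=\E U$, where $U$ is a random net with $|U(x)-U(0)|\le n^{o(1)}\|x\|_\infty$. Let $g_M$ be $g(0)$ plus the average of $M$ independent copies of $U-U(0)$. Fix an integer $q$, and expand $\phi(g_M-t)$ about $g-t$ through order $2q-1$.

For $1\le i<2q$, the moment $\E(g_M-g)^i$ is a polynomial in $1/M$ of degree less than $2q$ with no constant term. The expected remainder is at most a constant times $\E|g_M-g|^{2q}$. Its $L_2(P)$ norm is at most $n^{o(1)}M^{-q}$.

Take $M_i=M_0b^i$ for $0\le i\le2q$, where $b$ is a fixed integer. Let $c_i=\prod_{l\ne i}(1-b^{l-i})^{-1}$. These are the Lagrange weights for extrapolating from the points $1/M_i$ to zero. They cancel every positive power of $1/M$ above, so
\[
\big\|\phi(g-t)-\textstyle\sum_ic_i\,\E\phi(g_{M_i}-t)\big\|\le n^{o(1)}M_0^{-q}.
\]
As $b\to\infty$, $c_{2q}\to1$ and the other weights tend to zero. Choose $b$ so that $\sum_i|c_i|\le1+\epsilon$.

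Start from $\F_0$, the convex hull of the $\pm v_0x_j$, and apply this at each layer in turn. Each step multiplies the number of inputs of the mixed nets by at most $M_{2q}$, and the outer bound by $1+\epsilon$. It multiplies earlier errors by $n^{o(1)}$. Take $M_0=\lceil n^{\epsilon/(2L)}\rceil$ and $q\ge6L/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
\emph{Upper bound.} Take $k=1$. Build $\K$ as in the proof of Theorem~\ref{thm:shallow}, from the set $\J$ of Lemma~\ref{lem:few}. Again only (iii) needs proof.

We use color coding \cite{AYZ}. Let $N=\lceil n^\epsilon\rceil$. A random coloring of the coordinates with $N^2$ colors is injective on a given set of size $N$ with probability at least $1/2$. So there is a family of $O(N\log d)$ colorings such that each such set is colored injectively by one of them.

Fix a coloring, and consider the generators $F$ whose inputs have distinct colors. Renaming each input by its color turns $F$ into a net $F^*$ on $\R^{N^2}$. For two generators $F$ and $\tilde F$, let $\Delta$ be the set of colors at which they use different coordinates. Hermite terms that involve a color of $\Delta$ contribute nothing to $\langle F,\tilde F\rangle$. With $\sum'$ over these terms,
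\begin{align*}
\|QF-Q\tilde F\|^2&=\|QF^*-Q\tilde F^*\|^2+2\textstyle\sum'_{1<|\alpha|\le n}F^*_\alpha\tilde F^*_\alpha\\
&\le\|QF^*-Q\tilde F^*\|^2+\textstyle\sum_{i\in\Delta}\big(s_i(F^*)^2+s_i(\tilde F^*)^2\big)\\
&\le\|QF^*-Q\tilde F^*\|^2+|s(F)-s(\tilde F)|^2 .
\end{align*}
By (G1), replace $Z(QF)$ with $Z'(QF^*)+\sum_j\xi_js_j(F)$. Lemma~\ref{lem:width} in dimension $N^2$ bounds the first term by $CV\sqrt{\log N}$. The second is handled by \eqref{eq:excess}. By (G2), maximizing over the colorings adds $CV\sqrt{\log(N\log d)}$. Thus $\K$ is $\eta$-regular with $\eta=C\sqrt\epsilon$.

Changing $f$ by $n^{-2}$ changes the law of the data by at most $n^{-3/2}$ in total variation. The nonconstant part of the estimator may be projected onto a ball of radius $CV$. So the error in Lemma~\ref{lem:few} is negligible.

All gates take values in $\phi_+^{L-1}[c-r,c+r]$. For $\gamma\ge1$, apply \eqref{eq:upperA} with $\sd G\le\phi_+^{L-1}r$. For $\gamma<1$, apply the argument for \eqref{eq:geometric}, together with \eqref{eq:disc}. Then let $\epsilon\to0$.

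\emph{Lower bound.} Choose $t_*$ with $\phi'(t_*)$ close to $\phi_+$. Let $z(u)$ be a constant plus a fixed net with $L-1$ hidden layers. Pass $\bar w$ along a chain of single units:
\[
h_0(\bar w)=v_0\bar w,\qquad h_\ell=v_\ell'\,[\phi(t_*+h_{\ell-1})-\phi(t_*)],\quad 1\le\ell\le L-1 .
\]
Here $v'_\ell=v_\ell$, except that $v'_{L-1}=v_{L-1}-O(1)$ leaves room for $z$. For large $n$, the function $v_L\phi(z(u)+h_{L-1}(\bar w))$ lies in $\F$, and so does its odd part in $\bar w$. Its third derivative in $\bar w$ is at most $CV(V/v_L)^2$. As in \eqref{eq:gate}, it follows that $\phi'(t_*)^{L-1}\phi'(z(u))$ is available.

Nets with one hidden layer and a continuous nonpolynomial activation approximate every continuous function uniformly on compact sets \cite{LLPS}. Further layers can approximate the identity by working near $t_*$. So $z$ can approximate any measurable function in probability. Hence Lemma~\ref{lem:lower} applies to $\phi_+^{L-1}(c+r\chi)$, for every $\chi:\R^s\to\{-1,1\}$.

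For $\gamma<1$, these functions cover the arc of $\phi_+^{L-1}\CC_{c,r}$. Convex combinations of $c+r\chi$ and $-(c-r\chi)$, with $\E\chi=0$, cover the segment. For $k<\gamma<k+1$ with $k\ge1$, take $\chi=\prod_{i\le k+1}\sgn u_i$, which gives $\phi_+^{L-1}r$. Positive integers $\gamma$ are handled by discarding coordinates, as before.
\end{proof}

\section{Implications for deep ReLU nets}

The softplus is an average of shifted ReLUs. The softplus class is therefore contained in the ReLU class with the same bounds. So for $L\ge2$, the expression in Theorem~\ref{thm:deep} with $c=r=1/2$ is a lower bound for ReLU nets at every $\gamma$. The proof of Lemma~\ref{lem:few} needs smoothness, but another argument matches this lower bound when $d$ is at least a suitable power of $n$.

\begin{theorem}\label{thm:relu}
Let $\phi(z)=z_+$ and $L\ge2$. Assume \eqref{eq:regime} with $\gamma\le\min\{1/5,\,1/(L+1)\}$. Then
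\[
R_{n,d}(\F)\sim V\sqrt{\log(d^2/n)/n}.
\]
\end{theorem}

The proof uses the firm nonexpansiveness of the ReLU, which was applied to Lipschitz bounds for nets in \cite{CP}.

\begin{proof}
Only the upper bound remains. Normalize so that $v_0=V$ and $v_1=\dots=v_L=1$. Put $b=\sqrt{L/(L+1)}$ and $k=1$. Let $\K$ be the closure of the set of pairs $(f,b\nu)$, where $f$ is a finite net and $\nu$ is its vector of path weights. Gates lie in $[0,1]$, so $s_j(f)\le\nu_j/2$, and (i) holds. Freezing inputs gives (ii).

For (iii), let $\Pi_1$ project onto linear functions. For $0\le a\le1$, put
\[
\|g\|_a^2=\|\Pi_{\ge2}g\|^2+a\|\Pi_1g\|^2,\qquad Z_a(g)=Z(\Pi_{\ge2}g)+\sqrt a\,Z(\Pi_1g).
\]
Let $g$ and $\tilde g$ be centered. Put $e=g-\tilde g$ and $h=(g-t)_+-(\tilde g-t)_+$. Pointwise $h^2\le he$. Adding $2\langle h,e\rangle-2\|h\|^2\ge0$ to $\|h\|_a^2$ and completing squares gives
\[
\|h\|_a^2\le\|\Pi_{\ge2}e\|^2+(2-a)^{-1}\|\Pi_1e\|^2=\|e\|^2_{1/(2-a)} .
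\]
Let $S_\ell(a)$ be the expected supremum of $Z_a(g)-bT\sum_j\tau_j\nu_j$ over nets of depth $\ell$. Inequality \eqref{eq:split} also holds for the seminorm $\|\cdot\|_a$. Apply (G1) with it, use Lemma~\ref{lem:width} to pay for the factor $1+\delta$, and use (G2) for the signs. The penalty is linear in $\nu$, so the convex hull adds nothing. We obtain
\[
S_\ell(a)\le S_{\ell-1}\big(1/(2-a)\big)+C\delta VT+CV/\sqrt\delta .
\]
Starting from $a=0$, we reach $a=b^2$ after $L$ steps. By \eqref{eq:excess}, $S_0(b^2)\le CV$. With $\delta=1/T$, and one more use of (G1) to pass from $\Pi_{\ge2}$ to $Q$, this proves (iii) with $\eta=o(1)$.

It remains to bound \eqref{eq:upperB}. Write $z$, $s$ and $\nu$ for $z_j$, $s_j(f)$ and $\nu_j$ divided by $\lambda$, and put $\tau=\sqrt{1-z^2}$. Then $(z,s)\in\nu\,\CC_{1/2,1/2}$ and $z\le\sqrt{1-\gamma}$. We claim that
\[
z^2+\min\{s^2,b\nu\tau\}\le\nu\sqrt{1-\gamma}.
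\]
If $\nu\le2z$, this follows from $z^2+s^2\le\nu z$. If $\nu\ge2z$, the left side divided by $\nu$ is at most $z^2/\nu+\min\{\nu/4,b\tau\}$. This is largest at $\nu=\max\{2z,4b\tau\}$.

When $z\ge2b\tau$, that largest value is at most $z$. Otherwise it is $(1-\tau^2)/(4b\tau)+b\tau$, with $(1+4b^2)^{-1/2}\le\tau\le1$. This expression is convex in $\tau$. Its values at the endpoints are $2b/\sqrt{1+4b^2}\le2/\sqrt5$ and $b$. Both are at most $\sqrt{1-\gamma}$ by hypothesis. Summing the claim over $j$ completes the proof.
\end{proof}

\section{Results for random sites}\label{sec:sites}

It remains to prove Lemma~\ref{lem:transfer}. We show that the empirical norm $\|\cdot\|_n$ nearly preserves distances in $\F$, and that the minimax risk is stable under such a change of norm. The first step is of the same kind as the bounds in \cite{SST}. We prove it by the sampling method of \cite{SFBL}.

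\begin{lemma}\label{lem:isometry}
There is $c_0>0$ such that, with probability $1-O(n^{-2})$, every $g\in\F-\F$ satisfies
\[
\big|\|g\|_n^2-\|g\|^2\big|\le n^{-c_0}\big(\|g\|^2+n^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat finite nets. Condition the coordinates to have absolute value at most $\log(nd)$. This changes the law of the sample by $O(n^{-3})$ in total variation, and $\|g\|^2$ by $O(n^{-3})(1+\|g\|^2)$. On this cube $g$ oscillates by at most $b=n^{o(1)}$.

Let $t=n^{-c_1}$, with $c_1>0$ small. If $|g(0)|>b/\sqrt t$, both squared norms equal $g(0)^2(1+O(\sqrt t))$. So assume that $|g|\le2b/\sqrt t$. Write $z^2=J(z)+(z^2-J(z))$, where $J(z)=(|z|-t)_+^2$.

The second summand is $2t$-Lipschitz. Apply symmetrization, contraction, Lemma~\ref{lem:width} for the empirical measure $P_n$, and the bounded differences inequality. They show that, with the required probability, its empirical and true means differ by at most $\sqrt t\,n^{-1/2+o(1)}$, uniformly in $g$.

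For the first summand, let $M=\lceil t^{-5}\rceil$. Write $g-g(0)$ as a net whose units are Lipschitz functions $\psi$ with $\psi(0)=0$. From the output down, replace each linear combination by an unbiased average of $M$ independently drawn terms. Round each $\psi$ to a uniform $M^{-1/2}$-net on an interval of length $n^{o(1)}$, and round $g(0)$. The result $\tilde g$ lies in a fixed set of log-cardinality at most $M^{L+2}$, whose members are bounded by $n^{o(1)}/\sqrt t$. By Hoeffding's inequality at each node, $\mathbb P(|\tilde g(x)-g(x)|>t^2)\le n^{-3}$ for every $x$ in the cube.

If $|z-\tilde z|\le t^2$, then $|J(z)-J(\tilde z)|\le4tz^2$. Hence $|\E J(\tilde g(x))-J(g(x))|\le4tg(x)^2+n^{-2}$. By Bernstein's inequality, with the required probability every member of the fixed set satisfies
\[
|(P_n-P)J(\tilde g)|\le t\,PJ(\tilde g)+t^{-2}M^{L+2}n^{-1+o(1)} .
\]
Average over $\tilde g$. For small $c_1$, this gives $|(P_n-P)J(g)|\le Ct(\|g\|^2+\|g\|_n^2)+n^{-3/4}$. The lemma follows with $c_0=c_1/3$.
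\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Put $\delta=n^{-c_0}$ and $\eta=\delta/\sqrt n$. Fix sites that satisfy Lemma~\ref{lem:isometry}, and a finitely supported prior on $\F$. Consider observing $f$ in white noise of variance $1/s$ on $L_2(P_n)$. Let $I_1(s)$ be the mutual information and $M_1(s)$ the Bayes risk in that norm. The case $s=n$ is the regression model given the sites. Define $I_2$ and $M_2$ in the same way on $L_2(P)$.

In a Gaussian channel, the derivative of the information with respect to $s$ is half the Bayes risk \cite{GSV}. Thus $I_i'=M_i/2$, and $M_i$ is nonincreasing. Observe both channels independently, at levels $us$ and $(1-u)s'$. The derivative of the information in $u$ is
\[
\tfrac14\,\E\big[s\|f-f'\|_n^2-s'\|f-f'\|^2\big],
\]
where $f$ and $f'$ are independent draws from the posterior. Take $s'=(1\pm\delta)s$ and integrate over $u$:
\[
I_2((1-\delta)s)-s\eta/4\le I_1(s)\le I_2((1+\delta)s)+s\eta/4 .
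\]
With $h=\sqrt\delta$, monotonicity of $M_1$ gives
\[
I_1((1+h)n)-I_1(n)\le\tfrac12hn\,M_1(n)\le I_1(n)-I_1((1-h)n).
\]
Combining these with the monotonicity of $M_2$,
\[
(1-3h)M_2((1+h)n)-2\eta/h\le M_1(n)\le(1+2h)M_2((1-2h)n)+\eta/h .
\]
Here $\eta/h=n^{-1/2-c_0/2}=o(\lambda V)$.

In a Gaussian location model with squared error, the minimax risk is the supremum of the Bayes risks of finitely supported priors \cite{Johnstone}. Estimators may be taken in the convex set $\F$, where Lemma~\ref{lem:isometry} converts each loss to the other. This gives the lower bound, and the upper bound at these sites. At the remaining sites, estimate $f$ by the sample mean of the responses. That loss has second moment $n^{o(1)}$, so these sites contribute $n^{-1+o(1)}$.
\end{proof}

\section{Discussion}

When $d$ is at least $n$, linear functions are asymptotically least favorable among ReLU nets with one hidden layer and among tanh nets of any fixed depth. The reason can be read from $\CC_{1/2,1/2}$. A gate with values in $[0,1]$ satisfies $\E G^2\le\E G$. An input that carries much signal through it therefore has a marginal correlation that gives it away. This correlation can be cancelled, but cancellation uses up weight. It first pays at $n=d$, and beyond that point the ReLU and deep tanh classes are strictly harder than the linear class.

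Depth enters later. For softplus units, Theorems~\ref{thm:shallow} and~\ref{thm:deep} give the same risk at all depths when $\gamma<2$. When $\gamma>2$, two hidden layers are strictly harder than one, and further layers change nothing. The gate of a single ridge function has a substantial part of low degree, which a large sample reveals. A second layer can produce a parity, which has no such part.

Several cases remain open. For deep ReLU nets the upper bound is proved only in the range of Theorem~\ref{thm:relu}, although we expect the formula of Theorem~\ref{thm:deep} to hold throughout. Theorem~\ref{thm:shallow} does not describe the transitions at integer $\gamma\ge2$, nor every activation when $\gamma<1$. The proofs use the Gaussian design and, apart from the ReLU, large inner bounds. Finally, the estimators are not claimed to be computable in polynomial time.

\end{document}
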